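# Online Non-Parametric Clustering with the Kullback–Leibler Divergence: A Tight Θ(log log n) Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online DP-Means clustering under the Kullback–Leibler (KL) divergence. Points arrive in arbitrary order and each receives a permanent cluster label on arrival. A cluster costs a fixed price plus the total divergence of its points from their final mean. We give a randomized algorithm with competitive ratio $O(\log\log n)$ against an oblivious adversary, where $n$ is the number of points. It needs no $\mu$-similarity assumption, allows zero coordinates, and knows neither $n$ nor the number of clusters. Its ratio does not depend on the dimension or the aspect ratio. We also show that every randomized online algorithm has ratio $\Omega(\log\log n)$ on distributions over $n^{1+o(1)}$ symbols. The bounds measure the cost of not knowing the future; our algorithm does not run in polynomial time.

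## 1 Introduction

Documents, histograms and count vectors are naturally clustered with the KL divergence. The cost of a clustering is then the information lost when each point is replaced by its label. Like other Bregman divergences, KL has no triangle inequality. Most algorithms with guarantees therefore assume that it is *$\mu$-similar* to a Mahalanobis distance. This requires all coordinates to be bounded away from zero, and so excludes sparse data.

Chhaya, Choudhari, Dasgupta and Shit [1] asked for summaries for Bregman clustering that are built online, do not need the number of clusters, and behave well in high dimension. Their main non-parametric application is DP-Means. Their approach uses coresets, assumes $\mu$-similarity, and has an additive error proportional to the cost of a single cluster. We ask how well the underlying online problem can be solved for KL with a purely multiplicative guarantee and no assumption on the data.

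Let $A=(a_1,\dots,a_n)$ be a stream of points in $\mathbb R^d_{\ge0}$, and let

$$D(a,x)=\sum_{c}\Big(a_c\ln\frac{a_c}{x_c}-a_c+x_c\Big).$$

On probability vectors this is the usual KL divergence. It also covers the Poisson loss and, through $a\mapsto(a,1-a)$, the Bernoulli loss. A cluster $C$ has cost $f(C)=\min_x\sum_{a\in C}D(a,x)$, attained at its mean [2]. Given a price $\lambda>0$, a partition $\mathcal C$ of $A$ has cost

$$\mathrm{cost}_{DP}(\mathcal C)=\lambda|\mathcal C|+\sum_{C\in\mathcal C}f(C).$$

The minimum is denoted $\mathrm{OPT}$. An online algorithm puts each point into an old or a new cluster before seeing the next. Points are never moved and clusters are never merged. The algorithm has *competitive ratio* $\alpha$ if its expected cost is at most $\alpha\cdot\mathrm{OPT}$ on every fixed stream.

Our contributions are the following.

- We give a randomized online algorithm with ratio $O(\log\log n)$ in every dimension, with no bound on running time (Theorem 5.1).
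- We prove a matching $\Omega(\log\log n)$ lower bound for all randomized algorithms, in dimension $n^{1+o(1)}$ (Theorem 4.2).
- We show that the choice of model matters. If centers must be fixed when they are opened, the ratio is $\Omega(n/\log n)$ in exponentially large dimension (Theorem 4.1).
- For online KL $k$-clustering with a known upper bound $B$ on the optimum, the algorithm uses $O(k\log\log n)$ clusters and has cost $O(B\log\log n)$ in expectation. We also give a version that needs no such bound (Corollary 5.1).

The double logarithm has a simple source. In KL, one center can stand in for $s$ nearby centers at a loss of only $\log s$. So it suffices to learn polylogarithmically too many centers and then combine them. There are two obstacles. First, in high dimension a center is too complex to learn with polylogarithmic overhead. We describe it in layers, so that the layers that are expensive to learn concern only coordinates on which the optimum also pays a lot. Second, a cluster can occupy many distance scales. We show that learning is needed at only $O(1)$ scales per unit of $\mathrm{OPT}/\lambda$, and we find those scales online.

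## 2 Preliminaries and Notations

Sets of input points are counted with multiplicity. Inequalities between vectors, and the maximum $\vee$, are coordinatewise. We write $\ln_+t=\max\{0,\ln t\}$. A term $a_c\ln(\cdot)$ is $0$ when $a_c=0$.

The Hellinger distance is $\rho(a,x)=\|\sqrt a-\sqrt x\|_2$, and $h=\rho^2$. All distances below refer to the metric $\rho$. For streams of at most $n$ points we define the *excess*

$$\mathrm{ex}(a,x)=\sum_c a_c\min\Big\{\ln n,\ \ln_+\frac{a_c}{4x_c}\Big\}.$$

The excess is non-increasing in $x$. The next lemma lets us raise a center to reduce the excess while controlling how far it moves.

**Lemma 2.1.** *The following hold for non-negative vectors.*

(a) $\sum_{c:\,a_c>4x_c}a_c\le4h(a,x)$.

(b) $h(a,x)\le D(a,x)$ *and* $\mathrm{ex}(a,x)\le\min\{D(a,x),\,4h(a,x)\ln n\}$.

(c) *If $y=x\vee\bigvee_i\theta_ib_i$ with $0<\theta_i\le1/4$, then $h(x,y)\le4\sum_i\theta_ih(b_i,x)$.*

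(d) *If $y\ge F\vee\eta x$ with $0<\eta\le1$, then $\mathrm{ex}(a,y)\le\mathrm{ex}(a,x)+4h(a,F)\ln(1/\eta)$.*

(e) *If $|C|\le n$, then $f(C)\le\sum_{a\in C}\big(20h(a,x)+\mathrm{ex}(a,x)\big)$ for every $x$.*

*Proof.* (a) If $a_c>4x_c$ then $\sqrt{a_c}-\sqrt{x_c}>\sqrt{a_c}/2$.

(b) Coordinates with $x_c=0$ are immediate. Otherwise put $u=a_c/x_c$ and $\psi(u)=u\ln u-u+1$, so that the coordinate contributes $x_c\psi(u)$ to $D$. From $2(1-u^{-1/2})\le\ln u\le2(u^{1/2}-1)$ we get

$$(\sqrt u-1)^2\le\psi(u)\le(2\sqrt u+1)(\sqrt u-1)^2. \tag{1}$$

For $u>4$ we also have

$$0\le\psi(u)-u\ln(u/4)=u(\ln4-1)+1\le u\le4(\sqrt u-1)^2. \tag{2}$$

The left inequalities, together with (a), give (b).

(c) If $y_c>x_c$, then $y_c=\theta_ib_{i,c}$ for some $i$ with $b_{i,c}>4x_c$. This coordinate contributes at most $y_c$ to $h(x,y)$. Now apply (a).

(d) Only coordinates with $a_c>4F_c$ contribute to $\mathrm{ex}(a,y)$. On each, the logarithmic factor exceeds that for $x$ by at most $\ln(1/\eta)$. Apply (a).

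(e) Let $y=x\vee\bigvee_{a\in C}a/(4n)$. By (c), $|C|\,h(x,y)\le\sum_ah(a,x)$, so $\sum_ah(a,y)\le4\sum_ah(a,x)$. Since $a_c/(4y_c)\le n$, inequalities (1) and (2) give $D(a,y)\le5h(a,y)+\mathrm{ex}(a,x)$. Sum over $C$. ∎

## 3 Related Work

Banerjee et al. [2] developed clustering with Bregman divergences. DP-Means is due to Kulis and Jordan [3], and its Bregman form to Jiang, Kulis and Jordan [4]. Approximation schemes and coresets are known under $\mu$-similarity [5, 6, 7]. For unrestricted KL, Chaudhuri and McGregor [8] gave an offline polynomial-time $O(\log n)$-approximation by comparison with the Hellinger distance. Lemma 2.1(e) refines that comparison. Cicalese and Laber [9] proved that the offline problem is APX-hard.

Our starting point is [1], but we do not use its non-parametric coreset (Theorem 5.2 there), which cannot hold as stated in high dimension. Take the $n$ standard basis vectors with squared Euclidean distance, and let the query consist of the coreset's own points. The guarantee with $\epsilon=1/4$ then forces at least $5n/6$ points into the coreset.

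Online metric facility location with fixed centers was introduced by Meyerson [10], and its ratio is $\Theta(\log n/\log\log n)$ by Fotakis [11]. Our model of permanent labels is that of Liberty, Sriharsha and Sviridenko [12], who adapted Meyerson's algorithm to Euclidean $k$-means. Moseley, Newman and Pruhs [13] studied the same model for metric $k$-median with exactly $k$ labels and a known budget. Running Meyerson's algorithm with squared Hellinger distance and applying the comparison of [8] gives ratio $O(\log^2n)$ for our problem. We know of no better published bound, even with unlimited running time.

We borrow several tools. The levels in Section 5.1 are density radii in the style of Mettu and Plaxton [14] and of [13]. Lemma 5.5 adapts the online fractional algorithm of Alon et al. [15] and the tree rounding of Garg, Konjevod and Ravi [16]; we need a separate loss factor for each layer. Lemma 5.6 uses Meyerson's analysis. The lower bound uses the halving idea familiar from online set cover, parity sets like the switching components of discrete tomography, and a chain-rule argument modeled on Shearer's inequality. All required statements are proved below.

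## 4 Lower Bounds for Online Clustering

We first explain why clusters are charged at their final means.

**Theorem 4.1.** *Suppose centers are probability vectors that cannot change once opened, and each point pays its divergence from a center that is open when the point is processed. Then every randomized algorithm has ratio $\Omega(n/\log n)$ in dimension $2^{O(n)}$.*

*Proof.* Let $\lambda=1$ and $a_i=(1-\frac1n)e_0+\frac1ne_{c_i}$, where the $c_i$ are independent and uniform among $\lceil2n^2e^n\rceil$ further coordinates. A single cluster shows $\mathrm{OPT}\le1+\ln n$.

Consider the centers opened before $a_i$ arrives, or the first $n$ of them if there are more. With probability at least $1/2$, all of them satisfy $x_{c_i}\le e^{-n}/n$, and hence $D(a_i,x)\ge1-1/n\ge1/2$. Each such event costs the algorithm at least $1/2$, unless it has already paid for $n$ centers. Its expected cost is therefore at least $n/4$. ∎

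From now on we use the model of the introduction.

**Theorem 4.2.** *Every randomized online algorithm has ratio $\Omega(\log\log n)$ on streams of at most $n$ probability vectors in dimension $n^{1+o(1)}$.*

Fix a large integer $m$. A *matrix* means a lower triangular $m\times m$ matrix of bits. A *line of direction $j$* is a matrix with column $j$ erased. It *passes through* every matrix obtained by filling in that column.

Our symbols are pairs consisting of a set $Q\subseteq[m]$ and values for the columns outside $Q$. We identify a line of direction $j$ with the uniform distribution on the $2^{m-1}$ symbols that have $j\in Q$ and agree with the line outside $Q$. The next lemma says that a cheap cluster must contain many lines through one matrix.

**Lemma 4.1.** *If $C$ consists of $s$ lines and at most $M$ of them pass through any one matrix, then $f(C)\ge\frac s8\big(\ln\frac sM-2\big)$.*

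*Proof.* For a set of size $t$ split into pieces of sizes $t_i$, call $\sum_it_i\ln(t/t_i)$ the *information* of the split. If no line of $N$ has direction $c$, let $J_c(N)$ be the information of splitting $N$ by the value of column $c$.

Start with $\mathcal P_0=\{C\}$ and obtain $\mathcal P_c$ from $\mathcal P_{c-1}$ as follows. For each part $N$, let $N'$ consist of its lines of direction other than $c$. Split $N'$ by column $c$, and add the remaining $b=|N\setminus N'|$ lines to a largest piece. If $N'$ is empty, leave $N$ whole. Within a part of $\mathcal P_c$, the unerased values agree in each of the first $c$ columns. In particular, the parts of $\mathcal P_m$ have size at most $M$.

The split of $N$ has information at most $2J_c(N')+2b$. To see this when $b\le|N'|$, let $p$ be the largest piece frequency in $N'$. Gibbs' inequality gives the bound $J_c(N')+b\ln(1/p)\le2J_c(N')$. When $b>|N'|$, making the $b$ lines a separate piece gives the bound $J_c(N')+|N|\ln2\le J_c(N')+2b$. The numbers $b$ sum to $s$ over all splits, so the chain rule gives

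$$s\ln(s/M)\le2\sum_{c}\sum_{N\in\mathcal P_{c-1}}J_c(N')+2s. \tag{3}$$

Let $Q$ be a uniformly random subset of $[m]$, and let $C_Q$ contain the lines with direction in $Q$. For $a\in C_Q$, let $t(a,Q)$ count the lines of $C_Q$ that agree with $a$ outside $Q$. Evaluating $f(C)$ at the mean gives

$$f(C)=2\,\mathbb E\sum_{a\in C_Q}\ln\frac{s}{t(a,Q)}\ \ge\ 2\,\mathbb E\sum_{c\notin Q}\ \sum_{N\in\mathcal P_{c-1}}J_c(N'\cap C_Q).$$

For the inequality, replace $s$ by $|C_Q|$ and apply the chain rule to the columns outside $Q$. For a line of $C_Q$, its part in $\mathcal P_{c-1}$ determines its earlier columns outside $Q$, and further conditioning only reduces entropy.

Fix $c$, $N$, and a line $a\in N'$ in the piece $\Pi$ of $N'$. With probability $1/4$ we have $c\notin Q$ and $a\in C_Q$. Given this event, the fraction $\vartheta$ of $N'\setminus\Pi$ lying in $C_Q$ has mean at least $1/2$ (take $\vartheta=1$ if $\Pi=N'$). By concavity, $a$ contributes at least

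$$\ln\big(1+\vartheta|N'\setminus\Pi|/|\Pi|\big)\ge\vartheta\ln(|N'|/|\Pi|)$$

to $J_c(N'\cap C_Q)$. Hence $f(C)\ge\frac14\sum_{c,N}J_c(N')$, and (3) completes the proof. ∎

*Proof of Theorem 4.2.* Choose $\tau\in\{0,1\}^m$ uniformly. Let $S$ be the set of the $k=2^{m(m-1)/2}$ matrices whose row $i$ has parity $\tau_i$ for all $i$. In round $j=1,\dots,m$, present all lines of direction $j$ that pass through a member of $S$, in lexicographic order.

Column $j$ has one free bit in each row $i\ge j$ and none in earlier rows. So a line is presented in round $j$ exactly when its rows $i<j$ have the correct parities, and it then passes through exactly one member of $S$. Thus there are $n=mk$ points, and rounds $1,\dots,j$ depend only on $\tau_1,\dots,\tau_{j-1}$. There are at most $4^mk=n^{1+o(1)}$ symbols.

Set $\lambda=m$. The $m$ lines through $v\in S$ each have divergence $\ln2$ from the uniform distribution on the $2^m$ symbols that agree with $v$. Therefore $\mathrm{OPT}\le2n$.

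Fix the algorithm's coins. Cut each of its clusters, in order of arrival, into *blocks* of $m$ lines, the last possibly shorter. This adds at most $n$ to $\mathrm{cost}_{DP}$, and the block of a line is determined on its arrival. Let $M=\lceil\sqrt m\rceil$. Call a block *lucky* if more than $M$ of its lines pass through one matrix $v$.

These lines come from distinct rounds, and the first two determine $v$. If the second arrives in round $j$, another arrives in round $j+M-1$ or later. So $v$ has the correct parities in rows $j,\dots,j+M-2$. Given the history through round $j$, this has probability $2^{1-M}$. There are $n$ choices for the position of the second line and fewer than $m$ for the first. Hence the expected number of lines in lucky blocks is at most $nm^22^{1-M}\le n/2$.

Consider any other block, of size $s$. If $s\le m^{3/4}$, its price alone is at least $m^{1/4}$ per line. Otherwise Lemma 4.1 gives cost $\Omega(\log m)$ per line. So the algorithm has expected cost $\Omega(n\log m)-n$. Averaging over its coins, this holds for some fixed $\tau$. Finally $\log m=\Theta(\log\log n)$, and for general $n$ we take the largest $m$ that fits. ∎

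## 5 An Optimal Online Algorithm

**Theorem 5.1.** *There is a randomized online algorithm, given only $\lambda$ and unrestricted in running time, such that on every fixed stream of $n\ge16$ points in $\mathbb R^d_{\ge0}$,*

$$\mathbb E[\mathrm{cost}_{DP}]\le O(\log\log n)\cdot\mathrm{OPT}.$$

*The implied constant is absolute.*

Since $D$ is homogeneous, we rescale the points so that $\lambda=1$. For now assume that a bound $n=2^L$ on the stream length is known, where $L=2^\ell$ exceeds a sufficiently large absolute constant. We aim for ratio $O(\ell)$ and remove the assumption at the end.

For the analysis, fix an optimal partition with $k$ clusters, and let $Z$ be its set of means. Let $z(a)$ be the mean of the cluster of $a$. Put

$$w(a)=D(a,z(a)),\qquad W=\sum_aw(a),\qquad K=k+W=\mathrm{OPT}.$$

Note that $a\le n\,z(a)$ and $h(a,z(a))\le w(a)$.

The algorithm has two stages. `PathFilter` labels the points for which Hellinger geometry suffices and passes the rest to `PrototypeFilter`.

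### 5.1 Reducing the Number of Scales

Let $r_j=L^{-2j}$ and $\sigma_j=r_{j+2}^2$. The *level* $j(a)$ is the largest $j\ge0$ such that, when $a$ arrives, at least $r_j^{-2}$ of the points seen so far lie within distance $r_j$ of it. We count $a$ itself, so $0\le j(a)<L$. By considering the last point of a set, we obtain:

$$\text{a set of points of levels at most } j \text{ and diameter at most } r_{j+1} \text{ has fewer than } r_{j+1}^{-2} \text{ points.} \tag{4}$$

A point of level $j$ either has $r_{j+1}^2\le4w(a)$ or lies within $r_{j+1}/2$ of $z(a)$. Applying (4) to each optimal center and level gives

$$\sum_a\sigma_{j(a)}\le(4W+kL)/L^4\le K/L. \tag{5}$$

The first stage grows a forest of *cells*, each with a level and a location, and divides the forest into paths. For every path $g$ and dyadic interval $I\subseteq\{0,\dots,L-1\}$ it has a cluster $U(g,I)$, initially empty and open. Empty clusters cost nothing.

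> **Algorithm 1: `PathFilter`.** When a point $a$ of level $j$ arrives:
>
> 1. For $i=0,\dots,j$, choose a cell $q_i$ of level $i$ within distance $6r_i$ of $a$. If there is none, create one at $a$, with parent $q_{i-1}$ when $i>0$. A first child extends its parent's path. Any other new cell starts a new path.
> 2. Call $q_j$ *the cell of $a$*, and let $g$ be its path.
> 3. Go through the dyadic intervals $I\ni j$ from longest to shortest, skipping those with $U(g,I)$ closed. If $f(U(g,I)\cup\{a\})\le1$, add $a$ to $U(g,I)$ and stop. Otherwise close $U(g,I)$ and continue.
> 4. If $a$ is still unlabeled, call its cell *special* and pass $a$ to the level-$j$ copy of `PrototypeFilter`.

To analyze it, fix a minimum spanning tree of $Z$, and let $T_j$ be the forest of its edges of length at most $r_{j-2}$. Centers within distance $r_{j-2}$ of each other lie in the same component of $T_j$. Call a center *$j$-quiet* if its component in $T_j$ has total length at most $r_{j+2}$. A $j$-quiet center has no other center at a distance in $(r_{j+2},r_{j-2}]$.

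**Lemma 5.1.** *For each $j$, let $Y_j\subseteq Z$ consist of centers that are not $j$-quiet and have pairwise distances at least $r_{j+2}$. Then $\sum_j|Y_j|\le14k$.*

*Proof.* Measure $T_j$ in the metric $\min\{1,\rho/r_{j+2}\}$. A component that meets $Y_j$ has length at least $1$. If it contains $t\ge2$ points of $Y_j$, walking around it shows that its length is at least $t/2$. So $|Y_j|$ is at most twice the length of $T_j$.

An edge of Hellinger length $s$ contributes $1$ for the at most five values of $j$ with $r_{j+2}\le s\le r_{j-2}$. Its other contributions form a geometric series of sum at most $2$. There are fewer than $k$ edges. ∎

A cell $q$ of level $j$ is *near* if some center lies within $2r_j$ of it; fix one such center $z_q$. The cell is *calm* if it is near and $z_q$ is $j$-quiet.

**Lemma 5.2.** *There are $O(K)$ cells that are not calm, and $O(K)$ paths.*

*Proof.* Cells of level $j$ are more than $6r_j$ apart, and each has at least $r_j^{-2}$ points within distance $r_j$. If the cell is not near, all these points have $w(a)>r_j^2$. So the number of cells that are not near is at most

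$$\sum_a\ \sum_{j:\,r_j^2<w(a)}r_j^2\le2W.$$

The centers $z_q$ of distinct near cells of level $j$ are more than $2r_j$ apart. By Lemma 5.1, at most $14k$ near cells are not calm. Also, at most $k$ roots are near.

Two near children of a level-$j$ cell have centers at a distance in $(2r_{j+1},13r_j]$, so neither is calm. Thus a cell has at most one calm child. The number of paths is therefore at most the number of roots plus the number of cells that are not calm. ∎

**Lemma 5.3.** *The clusters made by `PathFilter` cost $O(\ell K)$ in total, including their prices. There are $O(K)$ special cells.*

*Proof.* Suppose $U(g,I)$ is closed. Its *witness* $C$ consists of its points and the point that closed it, so $f(C)>1$. We claim that if all cells of $g$ with levels in $I$ are calm, then $\sum_{a\in C}w(a)\ge1/100$.

These cells have consecutive levels; let $j$ be the largest. The centers of the cells at levels $t$ and $t+1$ are within $9r_t$ of each other, so they lie in one component of $T_t$. That component has length at most $r_{t+2}$, so it is also a component of $T_{t+1}$. Hence all these cells share one component $G$, whose length is at most $r_{j+2}$.

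Let $x=\bigvee_{z\in G}z$. For $z\in G$, the vector $\sqrt x-\sqrt z$ is bounded coordinatewise by the sum of $|\sqrt{z'}-\sqrt{z''}|$ over the edges $z'z''$ of $G$. Therefore $\rho(x,z)\le r_{j+2}$.

Take $a\in C$, of level $t$. We have

$$\mathrm{ex}(a,x)\le w(a)\qquad\text{and}\qquad\rho(a,x)\le\sqrt{w(a)}+r_{j+2}.$$

If $z(a)\in G$, this follows from $x\ge z(a)$ and the triangle inequality. Otherwise $\sqrt{w(a)}\ge r_{t-2}-8r_t$ while $\rho(a,x)\le9r_t$, so $h(a,x)\le w(a)/L^4$ and Lemma 2.1(b) applies.

Points with $\rho(a,x)\ge2r_{j+2}$ thus have $h(a,x)\le4w(a)$. By (4), the other points contribute at most $4/L^4$ to $\sum_ah(a,x)$. Lemma 2.1(e) now gives

$$1<f(C)\le81\sum_{a\in C}w(a)+80/L^4,$$

which proves the claim.

For a fixed length of $I$, the witnesses are disjoint and each cell belongs to one pair $(g,I)$. By Lemma 5.2 and the claim, $O(K)$ clusters of each length are closed. Length one gives the bound on special cells. There are $\ell+1$ lengths, and $U(g,I)$ is used only if $I$ is the whole range or the cluster of its parent interval is closed. So $O(\ell K)$ clusters are used, and each costs at most $2$. ∎

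### 5.2 Learning Prototypes at One Level

Fix a level $j$ and write

$$r=r_j,\qquad R=r_{j-1},\qquad\sigma=\sigma_j,\qquad\text{so that } R^2=L^{12}\sigma.$$

Let $a_1,a_2,\dots$ now denote the points passed on at this level. This is a fixed sequence, because `PathFilter` is deterministic. For $0\le t\le\ell$, put $B_t=L^{2^{t+1}}$. Then $B_0=L^2$, $B_{t+1}=B_t^2$ and $B_\ell\ge n$.

We use a tree with a dummy root and layers $0,\dots,\ell$. Layer $0$ has one node for each index $i_0\in[n]$. A node of layer $t-1$ has one child for each set $S_t\subseteq[n]$ of size at most $B_t^2$. The tree does not depend on the data, and layer $t$ has at most $2^{B_t^3}$ nodes.

A leaf is a tuple $v=(i_0,S_1,\dots,S_\ell)$. At a time $i\ge i_0$, its *base* is $b=a_{i_0}$ and its *prototype* is

$$x=b\ \vee\ \bigvee\big\{B_t^{-13}a_s:\ 1\le t\le\ell,\ s\in S_t,\ s\le i,\ \rho(a_s,b)\le R\big\}.$$

Its *charge* for the point $a_i$ is

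$$\chi_i(v)=\ell\,h(a_i,b)+\mathrm{ex}(a_i,x).$$

We set $\chi_i(v)=\infty$ if $i_0>i$ or $\rho(a_i,b)>R$. All charges for $a_i$ are known when it arrives.

The next lemma shows that a few leaves can imitate the optimal centers, although a prototype uses only points that have already arrived.

**Lemma 5.4.** *There are leaves $v_i^*$ with $\chi_i(v_i^*)=O(\ell)\,(w(a_i)+\sigma)$ for all $i$. Summed over all levels, the number of distinct leaves among them is $O(KL^2)$.*

*Proof.* Suppose first that $\rho(a,z(a))>R/2$. Use as base the first point passed on from the cell of $a$, with all $S_t$ empty. The base is within $12r$ of $a$, so the charge is at most $144(\ell+4L)r^2\le R^2/4\le w(a)$. This uses one leaf per special cell.

Group the other points into *rings* according to $z=z(a)$ and the least $\delta\in\{\sigma,2\sigma,4\sigma,\dots\}$ with $h(a,z)\le\delta$. There are at most $kL$ rings per level, and $\delta\le2w(a)+\sigma$. We construct one leaf for each ring.

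Its base $b$ is the first point of the ring. All points $a$ of the ring satisfy $\rho(a,b)\le R$ and $h(a,b)\le4\delta$. Let $\Gamma=\{c:z_c>4b_c\}$. By Lemma 2.1(a), $\sum_{c\in\Gamma}z_c\le4\delta$.

For each $t\ge1$, build $S_t$ by scanning the ring in order of arrival. Let $y$ be the sum of the points selected so far. A coordinate $c\in\Gamma$ is *$t$-exposed* for $a$ if $y_c<a_c\le B_tz_c$. Select $a$ if its mass on $t$-exposed coordinates exceeds $\delta/L^2$.

Each selection increases $\sum_{c\in\Gamma}\min\{y_c,2B_tz_c\}$ by more than $\delta/L^2$, and this sum never exceeds $8B_t\delta$. Hence $|S_t|\le8L^2B_t\le B_t^2$, so we do obtain a leaf. Immediately after $a$ is scanned, its $t$-exposed mass is at most $\delta/L^2$, since that mass becomes zero if $a$ is selected. We evaluate exposure at this moment.

Let $x$ be the prototype when $a$ arrives. Only coordinates with $a_c>4b_c$ contribute to $\mathrm{ex}(a,x)$, and their total mass is at most $16\delta$. For $c\in\Gamma$, let $t\ge1$ be least with $a_c\le B_tz_c$; it exists because $a\le nz$. There are three cases.

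- If $c\notin\Gamma$, then $4x_c\ge z_c$, so the logarithmic factor is at most $\ln_+(a_c/z_c)$.
- The coordinates $c\in\Gamma$ that are $t$-exposed for their own $t$ contribute at most $\ell\cdot(\delta/L^2)\cdot\ln n\le\delta$ in total.
- For any other $c\in\Gamma$ we have $y_c\ge a_c$. Some point selected by this time then has $c$-th coordinate at least $a_c/B_t^2$, so $x_c\ge a_c/B_t^{15}$. If $t=1$ then $\ln B_t=O(\ell)$. If $t>1$ then $B_t=B_{t-1}^2<(a_c/z_c)^2$. So the logarithmic factor is $O(\ell+\ln_+(a_c/z_c))$.

Finally, since $a\le nz$,

$$\sum_{c:\,a_c>4b_c}a_c\ln_+(a_c/z_c)\le\mathrm{ex}(a,z)+16\delta\ln4.$$

The charge is therefore $O(\ell\delta+w(a))$, as required. ∎

We next select leaves online. The important feature is that the overhead in layer $t$ is polynomial in $B_t$, however large the deeper layers are. A node is *used* if it lies on the path to a returned leaf.

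**Lemma 5.5.** *There is a randomized online rule that, for each $a_i$, returns a leaf of finite charge, except that it fails with probability at most $1/n$. Summed over all levels:*

(a) *the charges of the returned leaves always total $O(\ell K)$;*

(b) *the expected number of used nodes of layer $t$ is at most $KB_t^8$.*

*Proof.* Give each node $u$ of layer $t$ the price $\pi_u=B_t^{-4}$ and the initial weight $\omega_u=2^{-B_t^3}$. Let $\varepsilon=B_\ell^{-4}$.

*Updating the weights.* When $a_i$ arrives, set $\gamma=0$. A *cut* is a set of non-root nodes that meets every path from the root to a leaf of charge at most $\gamma$. While some cut has weight less than $1/2$, multiply the weight of each node $u$ in it by $1+\varepsilon/\pi_u\le2$, and increase $\gamma$ by $\varepsilon$. Let $\gamma_i$ be the final value. All weights remain below $1$.

The steps with $\gamma<\chi_i(v_i^*)$ contribute at most $\chi_i(v_i^*)+\varepsilon$ to $\gamma_i$. Every other step increases $\pi_u\log_2\omega_u$ by at least $\varepsilon$ for some $u$ on the path to $v_i^*$. Along one path, these quantities can increase by at most $\sum_tB_t^{-1}\le2/L^2$ in total. So the loop terminates. Lemma 5.4 and (5) give, summed over all levels,

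$$\sum_i\gamma_i\le\sum_i\big(\chi_i(v_i^*)+\varepsilon\big)+O(KL^2)\cdot2/L^2=O(\ell K).$$

Each step increases $\sum_u\pi_u\omega_u$ by less than $\varepsilon$, and each layer initially has weight at most $1$. Thus the final weights in layer $t$, summed over all levels, total at most $L+O(\ell K)B_t^4$.

*Rounding.* Round all weights up to powers of two, and give the root weight $1$. Let $\bar\omega_u$ be the smallest rounded weight on the path from the root to $u$. At the start, draw an independent uniform $\xi_u\in[0,1]$ for every node. The root is always *live*. A node $u$ with parent $u'$ is live whenever $u'$ is live and $\xi_u\le\bar\omega_u/\bar\omega_{u'}$.

The weights evolve deterministically, so at any fixed time $u$ is live with probability $\bar\omega_u\le2\omega_u$. For $u$ in layer $t$, the list of rounded weights on its path takes at most $1+\sum_{s\le t}B_s^3\le2B_t^3$ values during the run. Hence $u$ is ever live with probability at most $4B_t^3$ times its final weight.

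After the update for $a_i$, max-flow min-cut gives a flow $\phi$ of value $1/2$ from the root to leaves of charge at most $\gamma_i$, with $\phi_u\le\omega_u$. Flow cannot increase down a path, so $\phi_u\le\bar\omega_u$. Let $s_u$ be the probability that such a leaf in the subtree of $u$ is live, given that $u$ is live.

We claim that $s_u\ge\phi_u/(m\bar\omega_u)$, where $m$ counts the nodes on a path from $u$ to a leaf. This is clear for leaves. Otherwise, by induction and independence of the subtrees,

$$s_u\ge1-\exp\Big(-\frac{\phi_u}{(m-1)\bar\omega_u}\Big)\ge\frac{\phi_u}{(m-1)\bar\omega_u+\phi_u}\ge\frac{\phi_u}{m\bar\omega_u}.$$

At the root this is $1/(2(\ell+2))$.

Run $2(\ell+2)L$ independent copies of the rounding. Return a leaf of charge at most $\gamma_i$ that is live in some copy. The failure probability is at most $e^{-L}\le1/n$, and (a) follows from the bound on $\sum_i\gamma_i$. The expected number of used nodes of layer $t$ is $O(\ell^2LKB_t^7)$. This is at most $KB_t^8$, because $B_t\ge L^2$ and $L$ is large. ∎

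### 5.3 Combining Prototypes into Clusters

There are too many returned leaves to give each its own cluster. We attach their bases to nearby *anchors* and pack the nodes at each anchor into *pages*.

The pages of an anchor form a tree below it. A page of layer $t$ holds at most $B_t^{10}$ nodes of layer $t$. The child pages of an anchor or a page are filled one at a time, and a new one is started only when needed. Each page of layer $\ell$ is a cluster.

> **Algorithm 2: `PrototypeFilter`** (one copy per level). When $a_i$ arrives:
>
> 1. Obtain a leaf $v$ from Lemma 5.5, with base $b$. If the rule fails, make $a_i$ a singleton cluster and stop.
> 2. Make the location of the cell of $a_i$ an anchor, if it is not one already.
> 3. With probability $p_i=\min\{1,\ \ell\min_Fh(b,F)\}$, where $F$ ranges over the anchors, make $b$ an anchor.
> 4. Let $F'$ be the anchor now nearest to $b$. If $b$ has no *home*, or its home $F$ satisfies $h(b,F)>2h(b,F')+\sigma$, make $F'$ its home.
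> 5. Go down the path to $v$. Put each node not yet stored below the home of $b$ into a child page of the page holding its parent. For layer $0$, use a child page of the home itself.
> 6. Label $a_i$ with the page below this home that holds $v$.

Let $b_i$, $x_i$ and $F_i$ be the base, prototype and home used for $a_i$. Step 2 ensures that $\rho(b_i,F_i)\le R+6r\le2R$. A change of home at least halves $h(b,F)$ and happens only while $h(b,F)>\sigma$. So each base has $O(\ell)\le L$ homes during the run.

**Lemma 5.6.** *Summed over all levels, the number of anchors and $\ell\sum_ih(a_i,F_i)$ both have expectation $O(\ell K)$.*

*Proof.* We first choose *sites* for the analysis. At level $j$, consider the optimal centers within $12r$ of a special cell of that level. Take a maximal subset of them with pairwise distances greater than $r_{j+2}$, and add the locations of the special cells of that level.

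At most one chosen center near each special cell is $j$-quiet. By Lemmas 5.1 and 5.3, there are $O(K)$ sites over all levels. If $\rho(a_i,z(a_i))\le6r$, then $z(a_i)$ is within $\sqrt\sigma$ of a site. So the site $s_i$ nearest to $a_i$ always satisfies

$$\rho(a_i,s_i)\le\min\{6r,\ \sqrt{w(a_i)}+\sqrt\sigma\}.$$

Put $\Delta_i=h(b_i,s_i)+\sigma$. Then $\sigma\le\Delta_i\le5R^2$ and $\Delta_i=O(h(a_i,b_i)+w(a_i)+\sigma)$. By Lemma 5.5(a) and (5), $\sum_i\Delta_i=O(K)$ over all levels.

Condition on the returned leaves. Group the arrivals by level, site and $\lfloor\log_2(\Delta_i/\sigma)\rfloor$. There are $O(\ell K)$ groups. In one group, the expected sum of the $p_i$ up to and including the first success in Step 3 equals the probability of a success, so it is at most $1$. After a success, there is an anchor $F$ with $h(b_i,F)\le6\Delta_i$ for each later member. Therefore

$$\mathbb E\sum_ip_i\le O(\ell K)+6\ell\sum_i\Delta_i=O(\ell K).$$

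Step 2 adds only $O(K)$ anchors, so the first bound follows. Steps 3 and 4 give $\ell\,h(b_i,F_i)\le2p_i+\ell\sigma$. The second bound follows from $h(a_i,F_i)\le2h(a_i,b_i)+2h(b_i,F_i)$. ∎

**Lemma 5.7.** *The clusters made by `PrototypeFilter` have expected total cost $O(\ell K)$, including their prices.*

*Proof.* Failures cost at most $1$ in expectation.

We next count pages. Every used node is stored below at most $L$ anchors. By Lemma 5.5(b), the expected number of full pages of layer $t$ is at most $LKB_t^8/B_t^{10}\le K/B_t$. Every anchor or page has at most one child page that is not full. So the number of pages of layer $\ell$ is at most the number of anchors plus the number of full pages in all layers. Its expectation is $O(\ell K)$.

It remains to bound $f(C)$ for a cluster $C$ below an anchor $F$. Consider its page and the ancestors of that page. From these $\ell+1$ pages, form a list of weighted points:

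- for each node of layer $0$, list its base with weight $1$;
- for each node of layer $t\ge1$, list the points indexed by its set $S_t$ that lie within $R$ of its base, each with weight $B_t^{-13}$.

All listed points lie within $3R$ of $F$. Their total weight is at most $B_0^{10}+\sum_{t\ge1}B_t^{-1}\le2L^{20}$.

Let $x$ be the coordinatewise maximum of the listed points, each multiplied by its weight. Then $x\ge x_i$ for every $a_i\in C$. Put $y=F\vee L^{-33}x$. By Lemma 2.1(c),

$$h(F,y)\le4L^{-33}\cdot2L^{20}\cdot9R^2=72\sigma/L\le\sigma.$$

By Lemma 2.1(d), $\mathrm{ex}(a_i,y)\le\mathrm{ex}(a_i,x_i)+O(\ell)\,h(a_i,F)$. Applying Lemma 2.1(e) at $y$ gives

$$f(C)\le\sum_{a_i\in C}\Big(\mathrm{ex}(a_i,x_i)+O(\ell)\,h(a_i,F_i)+40\sigma\Big).$$

Sum over all clusters. The three terms are bounded by Lemma 5.5(a), Lemma 5.6 and (5), respectively. ∎

*Proof of Theorem 5.1.* With a known bound on the stream length, Lemmas 5.3 and 5.7 give expected cost $O(\ell K)$.

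Otherwise, start with a large constant $\ell$ and process $2^{2^\ell}$ points. Then double $\ell$, start afresh on the following points, and repeat. The optimum of each segment is at most $\mathrm{OPT}$. The values of $\ell$ used sum to $O(\log\log n)$, where $n$ is the actual length of the stream. ∎

### 5.4 Online $k$-Clustering

Theorem 5.1 also gives a KL analogue of the online $k$-means guarantees of [12]. Let $W_i^*$ be the least value of $\sum_Cf(C)$ over partitions of the first $i$ points into at most $k$ clusters. Let $w^*$ be the first positive value of $W_i^*$.

**Corollary 5.1.** *There are randomized online algorithms, unrestricted in running time, with the following guarantees in expectation on every fixed stream.*

(a) *Given $k$ and a positive $B\ge W_n^*$, the algorithm uses $O(k\log\log n)$ clusters and has total divergence $O(B\log\log n)$.*

(b) *Given only $k$, the algorithm uses $O\big(k\,(1+\log(W_n^*/w^*))\log\log n\big)$ clusters and has total divergence $O(W_n^*\log\log n)$. If $W_n^*=0$, it uses at most $k$ clusters and has divergence $0$.*

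*Proof.* For (a), use $\lambda=B/k$, so that $\mathrm{OPT}\le2B$.

For (b), give each distinct point its own cluster while $W_i^*=0$. Afterwards, run a fresh copy of (a) with $B=2^{t+1}w^*$ on the arrivals with $2^tw^*\le W_i^*<2^{t+1}w^*$. There are at most $1+\log_2(W_n^*/w^*)$ copies, and their budgets sum to $O(W_n^*)$. ∎

## 6 Conclusion

Online DP-Means under the unrestricted KL divergence has randomized competitive ratio $\Theta(\log\log n)$ against an oblivious adversary. Neither $\mu$-similarity nor an additive error is needed. Our algorithm stores the stream and enumerates subsets of it, so the result does not determine what is achievable with limited time or memory. We also leave open the deterministic ratio, and the ratio for other unrestricted divergences such as Itakura–Saito.
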